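# A Birkhoff–Hopf Inequality for the Whole Spectrum and Optimal Superlinear Rates for Computing Augustin Information and a Rényi Information Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider computing the Augustin information and the doubly minimized Rényi information measure from data of full support. For the latter, Tsai, Wang, Cheng, and Li (2024) obtained a dimension-free linear rate in Hilbert's projective metric in terms of Birkhoff's contraction coefficient $\lambda$. This coefficient bounds the slowest direction of the iteration. We ask how many directions can be slow at once, and what the best rate is for a given $\lambda$. We prove that the singular values of every entry-wise positive matrix satisfy
$$\sum_{i\ge2}\frac{\sigma_i^2}{\sigma_1^2-\sigma_i^2}\le\frac{2\lambda^2}{1-\lambda^2}.$$
The whole sum is thus at most twice Hopf's bound on its first term, and the factor $2$ is optimal. We deduce that, in every dimension, $t\ge\kappa:=(1+\lambda)/(1-\lambda)$ pairs of matrix-vector products reduce the error in either problem by the superlinear factor $(O(\kappa)/t)^t$. For $\kappa\ge2$, a matching lower bound holds for all deterministic algorithms. We also determine the exact optimal rate when $\log\kappa\ll t\ll\kappa$.

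## 1 Introduction

Let $\Delta([d])$ be the probability simplex on $[d]:=\{1,\dots,d\}$. For $\alpha\in(0,1)\cup(1,\infty)$, let $D_\alpha(p\|q):=\frac1{\alpha-1}\log\sum_s p(s)^\alpha q(s)^{1-\alpha}$. Given $p_1,\dots,p_n\in\Delta([d])$ and $w\in\Delta([n])$, the Augustin information [1] is
$$\min_{x\in\Delta([d])}\ \sum_{i=1}^n w(i)D_\alpha(p_i\|x).\tag{1}$$
Given $p\in\Delta([d]\times[n])$, the Rényi information measure of Lapidoth and Pfister [14] and Tomamichel and Hayashi [21] is
$$\min_{x\in\Delta([d])}\ \min_{y\in\Delta([n])}\ D_\alpha(p\|x\otimes y).\tag{2}$$
Throughout, the given distributions have full support. In (2) we take $\alpha\ge1/2$, the range in which the problem is convex.

In both problems, the optimal $x^\star$ is the fixed point of the normalized map
$$G(x)\propto\Big(A^\top\big(w\odot(Ax^{1-\alpha})^{a}\big)\Big)^{1/\alpha},\tag{3}$$
with the following data.

| Problem | $A(i,j)$ | $w$ | $a$ | $\theta:=a(1-\alpha)/\alpha$ |
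|---|---|---|---|---|
| (1) | $p_i(j)^\alpha$ | given | $-1$ | $1-1/\alpha$ |
| (2) | $p(j,i)^\alpha$ | $\mathbf 1$ | $(1-\alpha)/\alpha$ | $(1-1/\alpha)^2$ |

We have $0\ne\theta\le1$, and $\theta=1$ only for (2) with $\alpha=1/2$.

For (2), iterating $G$ is the algorithm of Kamatsuka et al. [12]. Tsai et al. [22] proved that each iteration contracts Hilbert's projective metric by $\theta\lambda^2$, where $\lambda<1$ is Birkhoff's contraction coefficient of $A$. For (1), Chu et al. [6] proved that iterating $G$ converges at the rate $|\theta|$ when $\alpha>1/2$.

A contraction coefficient describes one worst direction. If arbitrarily many directions could be nearly as slow, one would expect every dimension-free guarantee to be linear. This suggests the following question.

> How many slow directions can a matrix with Birkhoff coefficient $\lambda$ have, and what is the best dimension-free rate for (1) and (2) that a bound on $\lambda$ permits?

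Call one product with $A$ followed by one product with $A^\top$ a *round*. This is the cost of one evaluation of $G$. Put
$$\kappa:=\frac{1+\lambda}{1-\lambda},\qquad \rho(\theta):=\frac{|1-\sqrt{1-\theta}|}{1+\sqrt{1-\theta}}.$$
Our answer has three parts.

- Birkhoff's coefficient controls the entire spectrum through a sharp family of inequalities, whose first member is Hopf's inequality (Theorem 4). In particular, only $O(\kappa)$ singular values are comparable to the largest one.
- For $t\ge\kappa\ge2$, the best error reduction that a deterministic algorithm can guarantee in $t$ rounds is $(\Theta(\kappa)/t)^t$ (Theorems 7 and 12). This includes the orders $\alpha\le1/2$ in (1), for which $G$ need not be a contraction.
- For $\log\kappa\ll t\ll\kappa$, the best factor per round tends to exactly $\rho(\theta)$ (Corollary 13). This equals $\frac{|1-\sqrt\alpha|}{1+\sqrt\alpha}$ for (1) and $\frac{\alpha-\sqrt{2\alpha-1}}{\alpha+\sqrt{2\alpha-1}}$ for (2).

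**Notations.** The product $\odot$, as well as quotients, powers, exponentials, and logarithms of vectors, act entry-wise. A matrix is *positive* if all its entries are strictly positive. For a distribution $\nu$, the mean and standard deviation of a vector $f$ are $\mathbb E_\nu f$ and $|f|_\nu$. The relative entropy is $D_1$, and $T_k$ is the Chebyshev polynomial of degree $k$. The constants $c,C>0$ depend only on $\alpha$ and may change between occurrences.

## 2 Related Work

Besides [6, 22], linear rates for (1) with $\alpha<1$ follow from the analysis of Fisher markets by Cheung et al. [5], as explained in [6]. Burri [4] extended the analysis of (2) to quantum states. For $\alpha<1$, problem (2) amounts to computing a mixed norm of $A$. Gautier et al. [9] applied Birkhoff's theorem to the power method for such norms, again obtaining linear rates. For matrices with $s$ nonzero entries, Objois and Vladu [18] and Pirazzini and Spielman [19] achieve running times $\tilde O(s/\varepsilon)$ and $\tilde O(s^{3/2}\log(1/\varepsilon))$. These two results need no bound on $\lambda$ and are not comparable with ours.

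Hopf [11] proved that the second eigenvalue of a positive matrix has modulus at most $\lambda$ times the first. The later proofs and extensions known to us [10, 15, 20] also concern this single gap.

Our algorithm is an inexact Newton method [7] with inner conjugate gradient steps, a combination used for matrix balancing by Knight and Ruiz [13]. The polynomials in its analysis go back to Winther [24] and Axelsson and Lindskog [2]. Those arguments require information on the whole spectrum, which Theorem 4 supplies.

Our lower bound uses a resisting oracle in the manner of Nemirovsky [17]. See [8] for recent lower bounds for general linear systems. Such constructions hide information by rotations, which preserve neither positivity nor Hilbert's metric. We instead hide vectors with nearly all entries $\pm1$ in a positive matrix with prescribed $\lambda$.

## 3 Preliminaries

Write $\|h\|:=\max_j h(j)-\min_j h(j)$. Hilbert's projective metric between positive vectors is $d_{\rm H}(x,y):=\|\log x-\log y\|$. For a positive matrix $A$, define
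$$\delta(A):=\log\max_{i,i',j,j'}\frac{A(i,j)A(i',j')}{A(i',j)A(i,j')},\qquad \lambda(A):=\tanh\frac{\delta(A)}4,\qquad \kappa(A):=e^{\delta(A)/2}=\frac{1+\lambda(A)}{1-\lambda(A)}.$$
These quantities are unchanged by transposition and by positive scalings of rows and columns. Moreover, $\kappa(A)$ is at most the ratio of the largest entry of $A$ to the smallest.

**Theorem 1** (Birkhoff [3]). *For positive $A$, $x$, and $y$, we have $d_{\rm H}(Ax,Ay)\le\min\{\lambda(A)\,d_{\rm H}(x,y),\ \delta(A)\}$.*

Applying this to (3) gives
$$d_{\rm H}(G(x),G(y))\le\min\{|\theta|\lambda(A)^2d_{\rm H}(x,y),\ \delta(A)/\alpha\}.\tag{4}$$

**Lemma 2.** *In both problems, $x^\star$ is the unique positive fixed point of $G$.*

For (2), every minimizer gives a positive fixed point [14, Lemma 16; 22], and (4) gives uniqueness. For (1), the minimizer is unique and positive [16, Lemma 13]. The objective is convex, and its gradient $-x^{-\alpha}\odot A^\top(w/(Ax^{1-\alpha}))$ is a constant vector exactly when $G(x)=x$.

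We do not require $A$ to be normalized. Scaling its rows in (1), or all of it in (2), only adds a constant to the objective, so every positive matrix describes an instance.

**Definition 3.** An algorithm is given $\alpha,n,d,w,\kappa,t$, and a positive $x_1\in\Delta([d])$. In each of $t$ rounds, it chooses any $v\in\mathbb R^d$ and receives $Av$, then chooses any $u\in\mathbb R^n$ and receives $A^\top u$. It outputs $\hat x\in\Delta([d])$. Let $E(t,\kappa)$ be the infimum of all $\varepsilon$ for which some deterministic algorithm guarantees
$$d_{\rm H}(\hat x,x^\star)\le\varepsilon\, d_{\rm H}(x_1,x^\star)$$
for all dimensions, all $x_1$, and all instances with $\kappa(A)\le\kappa$.

One round suffices to evaluate the gradient of either objective, together with its value up to the additive constant just mentioned.

## 4 A Birkhoff–Hopf Inequality for the Whole Spectrum

This section answers the first half of our question.

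### 4.1 The Inequality

**Theorem 4.** *Let $A$ be a positive $n\times d$ matrix, let $\lambda=\lambda(A)$, and let $\sigma_1^2>\sigma_2^2\ge\dots\ge\sigma_d^2$ be the eigenvalues of $A^\top A$. For $2\le k\le d$,*
$$\sum_{i=2}^k\frac{\sigma_i^2}{\sigma_1^2-\sigma_i^2}\le2\Big(1-\frac1k\Big)\frac{\lambda^2}{1-\lambda^2}.\tag{5}$$
*If $A$ is square, (5) also holds with the $\sigma_i$ replaced by the decreasingly ordered moduli of the eigenvalues of $A$. In both versions, the constant $2(1-1/k)$ is optimal for every $k$.*

For $k=2$, the eigenvalue version is Hopf's inequality. For general $k$, bounding each term from below by the last one gives
$$\frac{\sigma_k^2}{\sigma_1^2}\le\frac{2\lambda^2}{2\lambda^2+k(1-\lambda^2)}.$$

**Remark 5.** Birkhoff's theorem holds on general cones, but Theorem 4 does not. On the Lorentz cone $\{(s,v):s\ge\|v\|_2\}$, the map $(s,v)\mapsto(s,\lambda v)$ has contraction coefficient $\lambda$, and every eigenvalue after the first equals $\lambda$.

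### 4.2 Proof of Theorem 4

The main step concerns Gram matrices of vectors whose pairwise cosines are bounded from below. Each large eigenvalue enlarges the diagonal. A large diagonal forces large off-diagonal entries, and these widen the gaps below the top eigenvalue.

**Lemma 6.** *Let $H$ be a positive matrix that is symmetric and positive semidefinite, with eigenvalues $1=\eta_1>\eta_2\ge\dots\ge\eta_d$. Suppose $H(j,l)\ge\sqrt{H(j,j)H(l,l)}/b$ for all $j,l$. Then, for $2\le k\le d$,*
$$\Sigma:=\sum_{i=2}^k\frac{\eta_i}{1-\eta_i}\le\Big(1-\frac1k\Big)(b-1).$$

*Proof.* Since $b\ge1$, we may assume $\Sigma>0$. Take orthonormal eigenvectors $\phi_i$, with $\phi_1$ positive. Put $\nu:=\phi_1^2$, $\mathbb E:=\mathbb E_\nu$, and $f_i:=\phi_i/\phi_1$. The $f_i$ are orthonormal in $L^2(\nu)$, and $f_1=\mathbf 1$. Define
$$\psi:=\Big(\sum_{i=1}^k\eta_if_i^2\Big)^{1/2}\ge\mathbf 1.$$
The spectral decomposition gives $H(j,j)\ge\nu(j)\psi(j)^2$. By the hypothesis,
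$$H(j,l)\phi_1(j)\phi_1(l)\ge\nu(j)\nu(l)\psi(j)\psi(l)/b.$$

Fix $i\ge2$ and let $c_i:=\mathbb E[\psi f_i]/\mathbb E\psi$. Using $H\phi_1=\phi_1$, we obtain
$$1-\eta_i=\frac12\sum_{j,l}H(j,l)\phi_1(j)\phi_1(l)\big(f_i(j)-f_i(l)\big)^2\ge\frac{\mathbb E\psi}{b}\,\mathbb E\big[\psi(f_i-c_i)^2\big].$$
By the Cauchy–Schwarz inequality,
$$1=\big(\mathbb E[f_i(f_i-c_i)]\big)^2\le\mathbb E[f_i^2/\psi]\;\mathbb E\big[\psi(f_i-c_i)^2\big].$$
Hence $1/(1-\eta_i)\le b\,\mathbb E[f_i^2/\psi]/\mathbb E\psi$. Multiply by $\eta_i$ and sum over $2\le i\le k$. Two applications of Jensen's inequality give
$$\Sigma\le b\,\frac{\mathbb E[\psi-1/\psi]}{\mathbb E\psi}\le b\Big(1-\frac1{(\mathbb E\psi)^2}\Big)\le b\Big(1-\frac1{\mathbb E[\psi^2]}\Big)=\frac{bs}{1+s},\qquad s:=\sum_{i=2}^k\eta_i.$$

Convexity of $\eta\mapsto\eta/(1-\eta)$ gives $\Sigma\ge s/(1-s/(k-1))$, that is, $1/s\ge1/\Sigma+1/(k-1)$. Therefore
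$$\frac b\Sigma\ge1+\frac1s\ge\frac k{k-1}+\frac1\Sigma,$$
which rearranges to the claim. ∎

*Singular values.* Let $u,v$ be two columns of $A$. There are $m>0$ and $M=me^{\delta(A)}$ with $mv\le u\le Mv$. Expanding $\langle u-mv,Mv-u\rangle\ge0$ gives the classical reverse Cauchy–Schwarz inequality
$$(M+m)\langle u,v\rangle\ge\|u\|_2^2+Mm\|v\|_2^2\ge2\sqrt{Mm}\,\|u\|_2\|v\|_2.$$
So Lemma 6 applies to $H=A^\top A/\sigma_1^2$ with $b=\cosh(\delta(A)/2)$. Since $b-1=2\lambda^2/(1-\lambda^2)$, this proves (5).

*Eigenvalues.* Let $A$ be square, scaled to have Perron root $1$, with left and right Perron vectors $u$ and $v$. Put $D:=\operatorname{diag}(\sqrt{u/v})$ and $B:=DAD^{-1}$. Then $\lambda(B)=\lambda$. Both $B$ and $B^\top$ fix the positive vector $\sqrt{u\odot v}$, so $\sigma_1(B)=1$.

Weyl's inequality [23] states that the eigenvalues $\zeta_i$ of $B$, ordered by decreasing modulus, satisfy $\sum_{i\le k}|\zeta_i|^{2q}\le\sum_{i\le k}\sigma_i(B)^{2q}$ for all $q>0$. Cancel the terms with $i=1$, sum over $q=1,2,\dots$, and apply (5) to $B$.

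*Optimality.* The symmetric $k\times k$ matrix $A=\mathbf 1\mathbf 1^\top+(\kappa-1)I$ has $\kappa(A)=\kappa$. For it, the two sides of (5) are
$$\Big(1-\frac1k\Big)\frac{(\kappa-1)^2}{2\kappa+k-2}\qquad\text{and}\qquad\Big(1-\frac1k\Big)\frac{(\kappa-1)^2}{2\kappa}.$$
Their ratio tends to $1$ as $\kappa\to\infty$. ∎

## 5 Superlinear Rate of a Newton–Krylov Method

We now turn Theorem 4 into an algorithm. From here on, $\kappa\ge2$ is an upper bound on $\kappa(A)$.

### 5.1 The Newton Step

We represent $x$ by $h=\log x$ and identify vectors $h$ that differ by a constant. Then $G$ becomes
$$\Phi(h):=\alpha^{-1}\log(A^\top u),\qquad v:=e^{(1-\alpha)h},\quad u:=w\odot(Av)^a,$$
with fixed point $h^\star=\log x^\star$. Let $Q$ be $\operatorname{diag}(u)A\operatorname{diag}(v)$, normalized to have total sum $1$. Let $\mu$ and $\nu$ be its row and column sums, and define the stochastic matrices
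$$R:=\operatorname{diag}(\mu)^{-1}Q,\qquad S:=\operatorname{diag}(\nu)^{-1}Q^\top,\qquad K:=SR.\tag{6}$$
One round computes $\Phi(h)$ and all these scalings. After that, each product with $K$ costs one round.

For $\theta<1$, a *Newton step of length $k$* uses $k$ rounds as follows.

1. Compute $g:=\Phi(h)-h$, shifted so that $\mathbb E_\nu g=0$.
2. Run $k-1$ conjugate gradient steps in $L^2(\nu)$ on $(I-\theta K)f=g$, starting from $0$. This gives an iterate $\tilde f$ and its residual, hence also $K\tilde f$.
3. Return $h^+:=\Phi(h)+\theta K\tilde f$.

The algorithm consists of a warm start followed by Newton steps of prescribed lengths. Besides the products, it uses $O(n+d)$ operations per round. When $\theta=1$, the problem is an eigenvector problem, and we use the Lanczos method instead.

### 5.2 Superlinear Rate Guarantee

**Theorem 7.** *Let $r_1:=\min\{1,d_{\rm H}(x_1,x^\star)\}$. In each case below, a deterministic algorithm using at most $t$ rounds achieves the stated bound.*

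*(i) If $t\ge\kappa$, then $d_{\rm H}(\hat x,x^\star)\le(C\kappa/t)^t\,r_1$.*

*(ii) If $\theta<1$ and $t\ge C\log\kappa$, then $d_{\rm H}(\hat x,x^\star)\le\rho(\theta)^te^{C\sqrt{t\log\kappa}}\,r_1$.*

*(iii) If $\theta=1$ and $1\le t\le\kappa$, then $d_{\rm H}(\hat x,x^\star)\le C\kappa^5e^{-t^2/(8\kappa)}\,r_1$.*

The bounds hold from every starting point. They also bound the error in the objective, because $|D_\alpha(p\|x)-D_\alpha(p\|x')|\le d_{\rm H}(x,x')$ for positive distributions $x,x'$.

### 5.3 Proof of Theorem 7

We treat $\theta<1$ here and $\theta=1$ in Appendix A.5. The proof rests on four lemmas, proved in Appendix A. The first identifies $\theta K$ as the Jacobian of $\Phi$ and applies Theorem 4 to it.

**Lemma 8.** *At every $h$, the following hold for all $f\in\mathbb R^d$.*

*(i) $\|\Phi(h+f)-\Phi(h)-\theta Kf\|\le C\|f\|^2$.*

*(ii) $R(i,j)\le\kappa^2\nu(j)$, and every entry of $Kf$ is within $\kappa|f|_\nu$ of $\mathbb E_\nu f$.*

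*(iii) $K$ is self-adjoint on $L^2(\nu)$, and its eigenvalues $1=\eta_1>\eta_2\ge\dots\ge0$ satisfy $\sum_{i\ge2}\eta_i/(1-\eta_i)\le\kappa$.*

Put $\beta_0:=1$ and $\beta_k:=\min\{2\rho(\theta)^k,(|\theta|\kappa/k)^k\}$.

**Lemma 9.** *There is a polynomial $q$ of degree at most $k$ with $q(1/\theta)=1$ and $|q(\eta_i)|\le\beta_k$ for all $i\ge2$.*

**Lemma 10.** *Let $\theta<1$ and $r:=\|h-h^\star\|$. A Newton step of length $k$ satisfies $\|h^+-h^\star\|\le Mr\max\{r,\beta_{k-1}\}$, where $M=C\kappa\ge1$.*

**Lemma 11.** *Let $\theta<1$. For every $s\ge1$, one can find in $s$ rounds a point $x$ with $d_{\rm H}(x,x^\star)\le C\kappa^4e^{-cs}r_1$.*

Say that $h$ has *level* $\ell\ge0$ if $\|h-h^\star\|\le e^{-\ell}r_1/M$. By Lemma 11, level $\ell$ can be reached in $C(\ell+\log\kappa)$ rounds. By Lemma 10, if $M\beta_{k-1}\le e^{-\Gamma(k)}$ and $0\le\Gamma(k)\le\ell$, then a Newton step of length $k$ raises the level from $\ell$ to $\ell+\Gamma(k)$.

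*Part (i).* Since $(k/(k-1))^{k-1}\le e$ and $k\le2^k$, there is $b=C\kappa\ge\kappa$ such that $M\beta_{k-1}\le(b/k)^k$ for all $k\ge1$. So we may take $\Gamma(k)=k\log(k/b)$. Note that $\Gamma(2k)\le4\Gamma(k)$ for $k\ge k_0:=\lceil2b\rceil$.

Reaching level $\Gamma(k_0)$ takes $s\le C\kappa$ rounds. If $\kappa\le t\le s$, the claim already follows from Lemma 11, because $\kappa^4\le C^t$. Otherwise, follow this warm start with Newton steps of lengths
$$k_0,\ k_0,\ k_0,\ 2k_0,\ 2k_0,\ 2k_0,\ 4k_0,\ \dots,$$
truncating the last one so that the lengths $k_1,k_2,\dots$ sum to $t-s$.

By induction, the level is at least $\Gamma(k)$ before the three steps of length $k$, and at least $4\Gamma(k)\ge\Gamma(2k)$ after them. So the $i$-th step gains at least $\Gamma(k_i)$. This also holds for the truncated step, which we skip if its $\Gamma$ is negative. The final level is at least
$$\sum_{i\ge1}k_i\log\frac{k_i}b=t\log\frac tb-s\log\frac tb-\sum_{i\ge1}k_i\log\frac t{k_i}.$$
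Here $s\log(t/b)\le st/b\le Ct$. The last sum is at most $2\sqrt t\sum_i\sqrt{k_i}\le Ct$, because the lengths grow geometrically and are at most $t$. The final level is therefore at least $t\log(t/(C\kappa))$.

*Part (ii).* Let $\Lambda:=\log(1/\rho(\theta))>0$. We may take $\Gamma(k)=k\Lambda-C\log\kappa$. Choose $k:=\lceil\sqrt{t\log\kappa}\rceil$. When $t/\log\kappa$ is large enough, $\Gamma(k)\ge0$, and level $k\Lambda$ is reached in $s\le Ck\le t$ rounds. Then $\lfloor(t-s)/k\rfloor$ Newton steps of length $k$ give a level of at least
$$(t-s-k)\Lambda-C\,\frac tk\log\kappa\ \ge\ t\Lambda-C\sqrt{t\log\kappa}.\qquad∎$$

## 6 Optimality of the Rates

This section shows that parts (i) and (ii) of Theorem 7 give the best possible rates.

### 6.1 Lower Bounds

**Theorem 12.** *The following hold for both problems.*

*(i) If $t\ge\kappa$, then $E(t,\kappa)\ge(c\kappa/t)^t$.*

*(ii) For all $t\ge1$, we have $E(t,\kappa)\ge\rho(\theta\gamma^2)^t$, where $\gamma=(\kappa-1)/(\kappa+2t)$.*

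Together with Theorem 7, and the trivial bound $E\le1$ when $\theta=1$, this answers the second half of our question.

**Corollary 13.** *Fix $\alpha$. For $t\ge\kappa\ge2$,*
$$c\,\kappa/t\le E(t,\kappa)^{1/t}\le C\,\kappa/t.$$
*If $t/\log\kappa\to\infty$ and $t/\kappa\to0$, then $E(t,\kappa)^{1/t}\to\rho(\theta)$. For fixed $\kappa$, the least number of rounds that reduces the error by a factor $\varepsilon\to0$ is*
$$(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

### 6.2 Proof of Theorem 12

We build a chain of hidden vectors, of which each product reveals at most one more. To keep $\kappa(A)$ bounded when the chain is long, we wrap it around a small number of column blocks.

**Step 1: the matrices.** Fix $\gamma\in(0,1)$ and an integer $L$ with $2\le L\le t+1$. Let $J:=2t+1$ and $N>J$. Partition the rows into $t+1$ blocks $V_0,V_2,\dots,V_{2t}$ of size $N$. Partition the columns into $L$ blocks of size $N$, and let $V_{2k+1}$ be block number $k\bmod L$, for $0\le k\le t$.

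Call $z_0,\dots,z_J$ *admissible* if both of the following hold.

- Each $z_j$ is supported on $V_j$, has entries in $[-1,1]$, sums to zero, and satisfies $\|z_j\|_2^2=N-J$.
- Vectors supported on the same block are orthogonal.

For $1\le j\le J$, *link $j$* is the submatrix joining $V_{j-1}$ and $V_j$. The links are disjoint because $L\ge2$. On link $j$, let the entry of $Q_0$ joining $i\in V_{j-1}$ and $i'\in V_j$ be
$$\frac{1+z_{j-1}(i)z_j(i')}{JN^2},$$
and let $Q_0$ vanish elsewhere.

Let $m_j$ be the number of links touching the block $V_j$. The row and column sums $\mu,\nu$ of $Q_0$ equal $m_j/(JN)$ on $V_j$, whichever admissible vectors are used. The positive matrix $Q:=(1-\gamma)\mu\nu^\top+\gamma Q_0$ has the same marginals. Dividing it entry-wise by $\mu\nu^\top$ shows that
$$\kappa(Q)\le1+\frac\gamma{1-\gamma}\max_j\frac{2J}{m_{j-1}m_j}.\tag{7}$$

Define $R,S,K$ from $Q$ by (6), and let $\gamma_N:=\gamma(1-J/N)$. By admissibility, $Rz_j$ for odd $j$ and $Sz_j$ for even $j$ are both given by
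$$\gamma_N\Big(\frac{z_{j-1}}{m_{j-1}}+\frac{z_{j+1}}{m_{j+1}}\Big),\tag{8}$$
where terms with index $-1$ or $J+1$ are omitted.

**Step 2: the instances and their solutions.** Fix $z_0$ and a small $\tau>0$. Let
$$A:=\operatorname{diag}(\mu^{\alpha-1}\odot e^{\alpha\tau z_0})\,Q\,\operatorname{diag}(\nu^{\alpha-1}),\qquad x_1:=\nu.$$
In problem (1), also let $w\propto\mu\odot e^{\tau z_0}$. Then $\kappa(A)=\kappa(Q)$. The scalings, $x_1$, and $w$ do not depend on $z_1,\dots,z_J$, so products with $A$ are equivalent to products with $Q$.

In both problems, substituting $x\propto\nu\odot e^h$ turns $G(x)=x$ into
$$h=\alpha^{-1}\log S\big(e^{\tau z_0}\odot(Re^{(1-\alpha)h})^a\big)\quad\text{modulo constants}.$$
At $\tau=0$, the solution is $h=0$. The matrix $I-\theta K$ is invertible modulo constants, since $\theta\eta_i<1$ for $i\ge2$. By the implicit function theorem and Lemma 2,
$$\log(x^\star/x_1)=\tau\dot h+O(\tau^2),\qquad(I-\theta K)\dot h=\alpha^{-1}Sz_0.\tag{9}$$
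For fixed $N$, the remainder is uniform over the compact set of admissible vectors.

By (8), the span of $z_1,z_3,\dots,z_J$ is $K$-invariant and contains $Sz_0=\gamma_Nz_1/m_1\neq0$. Hence $\dot h=\sum_{k=0}^t\xi_kz_{2k+1}$, where $\xi\neq0$ does not depend on the choice of admissible vectors. Put $\vartheta:=\theta\gamma_N^2$ and $\xi_{t+1}:=-\xi_t$. Since $m_{2k}=2$ for $1\le k\le t$, comparing coefficients in (9) gives
$$\xi_{k-1}=\Big(\frac{2m_{2k+1}}\vartheta-2\Big)\xi_k-\xi_{k+1},\qquad1\le k\le t.\tag{10}$$
In particular, $\xi_t\ne0$.

**Step 3: the adversary.** Number the query vectors $q_1,\dots,q_{2t}$. The odd ones multiply $Q$, and the even ones multiply $Q^\top$. On receiving $q_j$, choose an admissible $z_j$ orthogonal to $q_j,q_{j-2},\dots$. At the end, choose an admissible $z_J$ orthogonal to all odd queries.

Such choices exist. Including the zero sum and the orthogonality to earlier vectors, $z_j$ must satisfy at most $1+t+t=J$ homogeneous linear equations. A vertex of the corresponding section of $[-1,1]^N$ has at least $N-J$ entries equal to $\pm1$. Scaling it down gives the required norm.

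The answer to $q_j$ is determined when it is asked. Indeed, for a link $l>j$, whichever of $z_{l-1},z_l$ has the parity of $j$ is orthogonal to $q_j$, so only the constant part of that link contributes. In particular, replacing $z_J$ by $-z_J$ changes no answer. The algorithm therefore returns the same $\hat x$ on two instances, with solutions $x_+^\star$ and $x_-^\star$.

If the algorithm guarantees the factor $\varepsilon$, the triangle inequality gives
$$d_{\rm H}(x_+^\star,x_-^\star)\le\varepsilon\big(d_{\rm H}(x_1,x_+^\star)+d_{\rm H}(x_1,x_-^\star)\big).$$
By (9), the left side is $2\tau|\xi_t|\,\|z_J\|+O(\tau^2)$. The oscillation of a vector is at least twice its standard deviation, so $\|z_J\|\ge2\sqrt{1-J/N}$. Each distance on the right is at most $2\tau\Xi+O(\tau^2)$, where $\Xi:=\max_k|\xi_k|$ if $L=t+1$, and $\Xi:=\sum_{k=0}^t|\xi_k|$ otherwise.

Let $\tau\to0$ and then $N\to\infty$. The ratios $\xi_k/\xi_t$ are continuous in $\vartheta$ by (10). Hence, whenever the right side of (7) is at most $\kappa$,
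$$E(t,\kappa)\ge|\xi_t|/\Xi,\tag{11}$$
where $\xi$ is a nonzero solution of (10) with $\vartheta=\theta\gamma^2$.

**Step 4: the parameters.** For (ii), take $L=t+1$. Then $m_0=m_J=1$, and all other $m_j$ equal $2$. The right side of (7) is $1+J\gamma/(1-\gamma)$, which equals $\kappa$ for the stated $\gamma$. The recursion (10) becomes the Chebyshev recursion, and
$$\xi_{t-k}=T_k(2/\vartheta-1)\,\xi_t.$$
Since $|T_k(2/\vartheta-1)|=\frac12(\rho(\vartheta)^k+\rho(\vartheta)^{-k})\le\rho(\vartheta)^{-t}$ for $k\le t$, part (ii) follows from (11).

For (i), take $L=\lfloor\kappa\rfloor$ and $\gamma=1/17$. Each column block occurs between $(t+1)/(2L)$ and $2(t+1)/L$ times among $V_1,V_3,\dots,V_J$. Thus, for odd $j$,
$$\frac J{4L}\le m_j\le\frac{4(t+1)}L\le\frac{9t}\kappa.$$
The right side of (7) is at most $1+L/2\le\kappa$. By (10),
$$|\xi_{k-1}|\le\Big(\frac{18t}{|\vartheta|\kappa}+3\Big)\sum_{l=k}^t|\xi_l|.$$
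It follows that $\Xi\le\big(18t/(|\vartheta|\kappa)+4\big)^t|\xi_t|\le(Ct/\kappa)^t|\xi_t|$, and (11) gives part (i). ∎

## 7 Discussions

For a positive matrix, Birkhoff's coefficient bounds both how slow the worst direction is and how many slow directions there are. The second fact yields dimension-free superlinear convergence for (1) and (2). In the worst case, this phase begins after $\Theta(1/(1-\lambda))$ rounds.

Three points remain unsettled.

- The constants $c$ and $C$ in Corollary 13 do not match.
- For (2) with $\alpha=1/2$, the limit $\rho(1)=1$ does not determine the cost of low accuracy. Theorems 7(iii) and 12(ii) show only that halving the error takes between $c\kappa^{1/3}$ and $C\sqrt{\kappa\log\kappa}$ rounds. The rate in [22] gives $O(\kappa)$.
- Our lower bounds concern deterministic algorithms. We do not claim them for randomized ones.

## Appendix A: Omitted Proofs

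### A.1 Proof of Lemma 8

(i) Direct substitution gives
$$\Phi(h+f)-\Phi(h)=\alpha^{-1}\log\big(S(Re^{(1-\alpha)f})^a\big).\tag{12}$$
For a stochastic matrix $P$, Jensen's inequality and Hoeffding's lemma give $0\le\log(Pe^g)-Pg\le\|g\|^2/8$ entry-wise. Apply this to $R$ with $g_1=(1-\alpha)f$. Then apply it to $S$ with $g_2=a\log(Re^{g_1})$, noting that $\|g_2\|\le|a|\,\|g_1\|$.

(ii) Summing $Q(i,j)Q(i',j')\le\kappa^2Q(i,j')Q(i',j)$ over $i',j'$ gives $Q(i,j)\le\kappa^2\mu(i)\nu(j)$. If $\mathbb E_\nu f=0$, then
$$(Rf)(i)^2\le\sum_jR(i,j)f(j)^2\le\kappa^2|f|_\nu^2.$$
Each entry of $Kf$ is an average of entries of $Rf$. The general case follows by adding a constant to $f$.

(iii) Let $B:=\operatorname{diag}(\mu)^{-1/2}Q\operatorname{diag}(\nu)^{-1/2}$. Then $K=\operatorname{diag}(\nu)^{-1/2}B^\top B\operatorname{diag}(\nu)^{1/2}$ and $\lambda(B)=\lambda(A)$. Since $K$ is positive and stochastic, $\sigma_1(B)=1$. Theorem 4 bounds the sum by $(\kappa-1)^2/(2\kappa)\le\kappa$. ∎

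### A.2 Proof of Lemma 9

The polynomial $T_k(2s-1)/T_k(2/\theta-1)$ has modulus at most $2\rho(\theta)^k$ on $[0,1]$.

For the second bound, set $\eta_i:=0$ for $i>d$ and take
$$q(s):=\prod_{i=2}^{k+1}\frac{\theta(s-\eta_i)}{1-\theta\eta_i}.$$
It vanishes at $\eta_2,\dots,\eta_{k+1}$. At any later eigenvalue $s$, each factor has $|s-\eta_i|\le\eta_i$ and $1-\theta\eta_i\ge1-\eta_i$. By the AM–GM inequality and Lemma 8(iii),
$$|q(s)|\le|\theta|^k\prod_{i=2}^{k+1}\frac{\eta_i}{1-\eta_i}\le\Big(\frac{|\theta|\kappa}k\Big)^k.\qquad∎$$

### A.3 Proof of Lemma 10

The spectrum of $I-\theta K$ lies between $1$ and $1-\theta>0$. On mean-zero vectors, its energy norm is therefore equivalent to $|\cdot|_\nu$, with constants depending only on $\alpha$.

Let $f$ solve $(I-\theta K)f=g$. By (4), $\|g\|\le(1+|\theta|)r$, so $|f|_\nu\le Cr$. The conjugate gradient error minimizes the energy norm of $q(K)f$ over polynomials $q$ of degree at most $k-1$ with $q(1/\theta)=1$. Lemma 9 then gives $|\tilde f-f|_\nu\le C\beta_{k-1}r$.

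Put $f^\star:=h^\star-h$. By Lemma 8(i), $h^\star=\Phi(h)+\theta Kf^\star+z$ with $\|z\|\le Cr^2$. Thus $(I-\theta K)(f^\star-f)=z$ modulo constants, and $|f^\star-f|_\nu\le Cr^2$. Finally, $h^+-h^\star=\theta K(\tilde f-f^\star)-z$, so Lemma 8(ii) yields
$$\|h^+-h^\star\|\le2|\theta|\kappa\,|\tilde f-f^\star|_\nu+Cr^2\le C\kappa r(r+\beta_{k-1}).\qquad∎$$

### A.4 Proof of Lemma 11

By (4), the point $x_2:=G(x_1)$ satisfies $d_{\rm H}(x_2,x^\star)\le C\kappa r_1$. This settles $s=1$. If $|\theta|<1$, continuing to iterate $G$ proves the lemma.

The remaining case is problem (1) with $\alpha\le1/2$. Starting from $x_2$, run $s-2$ steps of Augustin's iteration
$$x^+=x^{1-\alpha}\odot A^\top\big(w/(Ax^{1-\alpha})\big),$$
and then apply $G$ once. We use a relative entropy contraction of the kind found in [5], and include its proof.

Take $Q,R,S$ at $h^\star$, so that $\mu=w$ and $\nu=x^\star$. Put $\omega:=x/x^\star$ and $Z:=R\omega^{1-\alpha}$. Then $x^+$ is the column marginal of $Q^+(i,j):=Q(i,j)\omega(j)^{1-\alpha}/Z(i)$. By the data-processing inequality,
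$$D_1(x^\star\|x^+)\le D_1(Q\|Q^+)=(1-\alpha)D_1(x^\star\|x)+\sum_iw(i)\log Z(i).$$
By Jensen's inequality, the last sum is at most $\log\mathbb E_\nu[\omega^{1-\alpha}]\le0$.

Hoeffding's lemma gives $D_1(x^\star\|x_2)\le d_{\rm H}(x_2,x^\star)^2/8$. By Pinsker's inequality, the last iterate $x$ satisfies $\|x-x^\star\|_1\le C\kappa e^{-cs}r_1$. Since $|\omega^{1-\alpha}-1|\le|\omega-1|$ entry-wise, Lemma 8(ii) gives
$$b:=\max_i|Z(i)-1|\le\kappa^2\|x-x^\star\|_1\le C\kappa^3e^{-cs}r_1.$$
If $b\le1/2$, then (12) gives $d_{\rm H}(G(x),x^\star)=\alpha^{-1}\|\log(SZ^{-1})\|\le Cb$. If $b>1/2$, then (4) gives $d_{\rm H}(G(x),x^\star)\le C\kappa b$. ∎

### A.5 Proof of Theorem 7 for $\theta=1$

Here $G(x)\propto(H\sqrt x)^2$, where $H:=A^\top A$. This formula, and the bound $d_{\rm H}(G(x),x^\star)\le2\delta(A)$, extend to all $x\in\Delta([d])$ by continuity.

Compute $x_2:=G(x_1)$. If $t\le3$, return $x_2$, which suffices by (4). Otherwise, let $k:=t-3$. With $k+1$ rounds, find a unit vector $v$ that maximizes $v^\top Hv$ over $\operatorname{span}\{H^j\sqrt{x_2}:0\le j\le k\}$. Return $\hat x:=G(v^2)$.

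For the analysis, scale $A$ so that $\sigma_1=1$, and take $K$ at $h^\star$. Then $\nu=x^\star$, and the isometry $f\mapsto\sqrt{x^\star}\odot f$ from $L^2(\nu)$ to $\mathbb R^d$ carries $K$ to $H$. Let $f_0\propto\sqrt{x_2/x^\star}$ have mean $1$. By (4),
$$\max f_0/\min f_0\le\min\{e^{d_{\rm H}(x_1,x^\star)/2},\kappa^2\},$$
so $|f_0|_\nu\le\kappa^2r_1$.

Suppose $q$ has degree at most $k$, $q(1)=1$, and $|q(\eta_i)|\le\beta$ for $i\ge2$. Then $q(K)f_0$ has mean $1$ and standard deviation at most $b:=\kappa^2\beta r_1$. Its Rayleigh quotient is at least $1/(1+b^2)\ge1-b^2$.

Let $f:=\sqrt{v^2/x^\star}$. Taking absolute values of the entries of $v$ cannot decrease $v^\top Hv$, so
$$1-b^2\le\mathbb E_\nu[f\odot Kf]\le1-(1-\eta_2)|f|_\nu^2.$$
Lemma 8(iii) gives $1-\eta_2\ge1/(1+\kappa)\ge\kappa^{-2}$, hence $|f|_\nu\le\kappa b$. By Lemma 8(ii), every entry of $Kf$ is within $\kappa^2b$ of $\mathbb E_\nu f=(1-|f|_\nu^2)^{1/2}$.

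If $\kappa^2b\le1/2$, it follows that $d_{\rm H}(\hat x,x^\star)=2\|\log Kf\|\le C\kappa^2b$. Otherwise, $d_{\rm H}(\hat x,x^\star)\le2\delta(A)\le C\kappa^3b$. In both cases,
$$d_{\rm H}(\hat x,x^\star)\le C\kappa^5\beta r_1.\tag{13}$$

*Part (i).* Lemma 9 allows $\beta=(\kappa/k)^k\le e^3t^3(\kappa/t)^t$. Since $\kappa\le t$, the polynomial factors in (13) are absorbed into $C^t$.

*Part (iii).* Let $\chi:=(k/(8\kappa))^2\le1/64$. Call $\eta_i$ an *outlier* if $i\ge2$ and $\eta_i>1-\chi$. For each outlier, let $m_i:=\lceil(1-\eta_i)^{-1/2}\rceil$ and
$$q_i(s):=T_{m_i}\big(1-b_i(1-s)\big),\qquad b_i:=\frac{1-\cos(\pi/(2m_i))}{1-\eta_i}\le2.$$
Then $q_i(1)=1$, $q_i(\eta_i)=0$, and $|q_i|\le1$ on $[0,1]$. Outliers exceed $1/2$, so Lemma 8(iii) bounds the total degree of these factors by
$$\sum_{\text{outliers}}\frac{2\sqrt{1-\eta_i}}{1-\eta_i}\le4\kappa\sqrt\chi=\frac k2.$$

Multiply them by the Chebyshev polynomial of degree $\lfloor k/2\rfloor$ for the interval $[0,1-\chi]$, normalized to equal $1$ at $s=1$. On that interval, its modulus is at most $2\rho(1-\chi)^{\lfloor k/2\rfloor}\le2e^{-(k-1)\sqrt\chi}$. We may therefore take
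$$\beta=2e^{-k(k-1)/(8\kappa)}\le Ce^{-t^2/(8\kappa)},$$
where we used $k(k-1)\ge t^2-7t$ and $t\le\kappa$. Substituting into (13) proves part (iii). ∎
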